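\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}

\begin{document}

\begin{center}
{\Large\bf On the true confidence level of the \`a~la~Tukey interval\\ for the regression slope}\\
(Running title: Five orderings of five errors)
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the confidence interval for a regression slope that is built from the Walsh averages of Theil's pairwise slopes. For five equidistant design points and uniform errors, T\'oth and Somor\v{c}\'ik proved that the nominal $95\%$ interval covers the true slope with probability at most $92.98889\%$. Their proof needs the volumes of $1536$ five-dimensional polytopes, found by computer. We obtain the bound $167/180<92.78\%$ by hand, from five orderings of the errors. The same five orderings show that the confidence level is strictly below $95\%$ for every five-point design and every continuous error distribution.
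\end{abstract}

%___________________
\section{Introduction}

Theil's approach to straight line regression (\citealt{theil1950}) draws its conclusions from the slopes of the lines joining pairs of data points. It yields a confidence interval (CI) for the true slope that is valid for all continuous error distributions. A different CI, implemented in the R package mblm (\citealt{mblm}), treats the pairwise slopes as an independent sample and applies Tukey's signed rank interval to them (see \citealt{hw1999} for both classical methods).

\citet{ts2015} named this the \emph{\`a~la~Tukey CI} and pointed out that the dependence of the slopes spoils its confidence level. They supported this by simulations for sample sizes $n$ between $6$ and $200$, and by proofs for $n=4$ and $n=5$. Their main result is the one for $n=5$: under an equidistant design and uniform errors, the true level of the $95\%$ CI is at most $92.98889\%$. To prove it, they bound the level by a sum of four probabilities, show that one of these vanishes and two coincide, reduce the $10!$ orderings of the slopes to $768$ by a computer search, and evaluate $2\cdot768$ polytope volumes with specialized software. We know of no other proof.

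Our proof orders the errors instead of the slopes. Given the five error values, their $120$ orderings are equally likely, and it is enough to inspect the increasing one and its four neighbours. The tools are classical. Counting orderings with few inversions is the basis of Theil's own CI, conditioning on the observed values is the permutation argument of \citet{pitman1937}, and the symmetry of uniform spacings can be found in \citet{pyke1965}. Inequality~(\ref{w9}) below is a variant of Theorem~3 of \citet{ts2015}. All the facts we need are proved here.

Section~\ref{model} fixes the model and Section~\ref{interval} recalls the interval. Section~\ref{five} contains the results for five data points, and Section~\ref{four} deals with smaller samples. The theorems are proved in the Appendix.

%___________________
\section{The model}\label{model}

The design points $x_1<x_2<\cdots<x_n$ are fixed, and the responses are
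\[
 Y_i=\beta_0+\beta_1x_i+\varepsilon_i,\quad i=1,2,\ldots,n,
\]
where the errors $\varepsilon_i$ are iid with a continuous distribution function. Any fixed non-trivial linear equation in the errors then has probability zero, as one sees by conditioning on all errors except one with a non-zero coefficient. The $N=\binom n2$ sample slopes are
\[
 S_{ij}=\frac{Y_j-Y_i}{x_j-x_i}=\beta_1+\frac{\varepsilon_j-\varepsilon_i}{x_j-x_i}\quad(i<j),
\]
and $s_1\le s_2\le\cdots\le s_N$ are their ordered values.

%___________________
\section{The \`a~la~Tukey confidence interval for slope}\label{interval}

Let $w_1\le w_2\le\cdots\le w_M$ be the $M=N(N+1)/2$ Walsh averages $(s_i+s_j)/2$, $i\le j$, listed with multiplicity. Let $T^+$ have the null distribution of Wilcoxon's signed rank statistic, i.e. let it be the sum of a uniformly chosen subset of $\{1,\ldots,N\}$. The $95\%$ \`a~la~Tukey CI is
\[
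 (w_{M+1-t},\,w_t),
\]
where $t$ is the least integer in $\{1,\ldots,M\}$ with $P(T^+\ge t)\le0.025$. Its true confidence level is the probability $C$ that it contains $\beta_1$. A change of $\beta_1$ shifts all the slopes and Walsh averages by the same amount, so from now on we take $\beta_1=0$.

%___________________
\section{The case of $n=5$ data points}\label{five}

Here $N=10$ and $M=55$. Since $P(T^+\ge47)=25/1024$ and $P(T^+\ge46)=33/1024$, the CI is $(w_9,w_{47})$. \citet{ts2015} work under two additional conditions.

\begin{condition}\label{equi}
The design is $x_i=i$ for all $i$.
\end{condition}

\begin{condition}\label{unif}
The errors are uniformly distributed on $(-1,1)$.
\end{condition}

\noindent Part a) of the next theorem is their result with a slightly better constant.

\begin{theorem}\label{main}
Let $n=5$. a) Under Conditions~\ref{equi} and~\ref{unif}, $C\le167/180<92.78\%$. b) Under Condition~\ref{equi} alone, $C\le14/15<93.34\%$.
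\end{theorem}

\noindent The failure to reach the nominal level requires neither condition.

\begin{theorem}\label{general}
Let $n=5$. Then $C<95\%$ for every design and every continuous error distribution.
\end{theorem}

We use just one fact about Walsh averages. Apart from the eight averages $(s_1+s_j)/2$ with $j\le8$, each of them is at least $s_2$ or at least $(s_1+s_9)/2$. Hence
\begin{equation}\label{w9}
 w_9\ge\min\left\{s_2,\frac{s_1+s_9}{2}\right\}.
\end{equation}
This gives a criterion for the CI to lie entirely above the true slope:
\begin{itemize}
\item[$(*)$] \emph{If all slopes are positive except for one, equal to $-m$, and two slopes exceed $m$, then $w_9>0$.}
\end{itemize}

Let us compare this with the earlier route. By~(\ref{w9}), the CI can only grow if its lower limit is replaced by $s_2$ when $2s_2\le s_1+s_9$, and by $s_1$ otherwise. The upper limit can be treated symmetrically. The four probabilities in Theorem~4 of \citet{ts2015} add up to the confidence level of this enlarged interval, and their computation evaluates that sum. We have no need to evaluate it, because $(*)$ exhibits enough samples on which the CI misses the true slope.

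%___________________
\section{The case of $n\le4$ data points}\label{four}

For $n=4$ we have $M=21$, $P(T^+\ge21)=1/64$ and $P(T^+\ge20)=2/64$, so the CI is $(w_1,w_{21})=(s_1,s_6)$. Almost surely, it misses zero exactly when the errors form a monotone sequence. This happens in $2$ of their $24$ equally likely orderings. Thus $C=11/12\approx91.67\%$ for every design and every continuous error distribution, which is the value that \citet{ts2015} derive from Theil's formula. For $n\le3$ the $95\%$ CI is undefined, since $P(T^+\ge M)\ge1/8$.

%___________________
\section{Conclusions}

With five data points, the samples in which at most one slope lies on the opposite side of $\beta_1$ from the others already use up more than the $5\%$ error allowance of the \`a~la~Tukey CI. This replaces the polytope computation by a table of five rows. It also removes the uniformity of the errors, on which that computation depended, and it settles all designs at once.

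Our results are upper bounds and do not determine $C$ for $n=5$. Under Conditions~\ref{equi} and~\ref{unif}, \citet{ts2015} estimate it by simulation as $87.9\%$. We make no claim about $n\ge6$, where their evidence also comes from simulations.

%___________________
\section*{Appendix}

\noindent{\bf Proof of Theorem~\ref{main}}\nopagebreak

Let $e_1<\cdots<e_5$ be the ordered errors and $g_k=e_{k+1}-e_k$ the four gaps between them. The joint distribution of the errors is invariant under permutations, so given $e_1,\ldots,e_5$, each of the $120$ orderings has probability $1/120$. Consider the increasing ordering and the four obtained from it by swapping two neighbours:
\[
\begin{array}{c|cccc}
(\varepsilon_1,\ldots,\varepsilon_5)
&\varepsilon_2-\varepsilon_1&\varepsilon_3-\varepsilon_2&\varepsilon_4-\varepsilon_3&\varepsilon_5-\varepsilon_4\\
\hline
(e_1,e_2,e_3,e_4,e_5)& g_1     & g_2     & g_3     & g_4\\
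(e_2,e_1,e_3,e_4,e_5)& -g_1    & g_1+g_2 & g_3     & g_4\\
(e_1,e_3,e_2,e_4,e_5)& g_1+g_2 & -g_2    & g_2+g_3 & g_4\\
(e_1,e_2,e_4,e_3,e_5)& g_1     & g_2+g_3 & -g_3    & g_3+g_4\\
(e_1,e_2,e_3,e_5,e_4)& g_1     & g_2     & g_3+g_4 & -g_4
\end{array}
\]
Under Condition~\ref{equi}, the entries are the slopes $S_{12},S_{23},S_{34},S_{45}$. The six slopes not shown are positive in every row, because only the swapped pair is out of order.

In the first row all slopes are positive, so $w_9>0$. By $(*)$, we always have $w_9>0$ in the third and fourth rows as well. The same criterion gives $w_9>0$ in the second and fifth rows on the events
\[
 A=\{g_1<\max(g_3,g_4)\}\quad\text{and}\quad B=\{g_4<\max(g_1,g_2)\},
\]
respectively. Therefore
\[
 P(w_9>0)\ge\frac{3+P(A)+P(B)}{120}.
\]

{\it Part a):} The vector $(e_1,g_1,\ldots,g_4)$ has constant density on the set where $e_1>-1$, all $g_k>0$ and $e_1+g_1+\cdots+g_4<1$. This set is symmetric in the gaps, so each of any three gaps is the largest of the three with probability $1/3$. Thus $P(A)=P(B)=2/3$ and $P(w_9>0)\ge13/360$.

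{\it Part b):} Almost surely $g_1\ne g_4$, and then $A$ or $B$ occurs. Thus $P(A)+P(B)\ge1$ and $P(w_9>0)\ge1/30$.

In both parts, the errors $-\varepsilon_i$ satisfy the same assumptions as the $\varepsilon_i$, and their ninth Walsh average is $-w_{47}$. So the same lower bounds hold for the event $w_{47}<0$, which is disjoint from $w_9>0$. We conclude that $C\le1-2\cdot13/360=167/180$ in a), and $C\le1-2/30=14/15$ in b).\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{general}}\nopagebreak

We use the same table. The four numbers $m_k=g_k/(x_{k+1}-x_k)$ are almost surely distinct. In the row that swaps $e_k$ and $e_{k+1}$, the only negative slope is $-m_k$, and $S_{j,j+1}\ge m_j$ for all $j\ne k$. So $(*)$ applies whenever $m_k$ is one of the two smallest of $m_1,\ldots,m_4$. Counting the first row too, at least three rows give $w_9>0$.

On the event
\[
 E=\left\{\frac{g_4}{x_5-x_1}>\max(m_1,m_2,m_3)\right\}
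\]
the first four rows all give $w_9>0$, because in these rows $\varepsilon_5=e_5$ and hence $S_{i5}\ge g_4/(x_5-x_1)$ for all $i\le4$. To see that $P(E)>0$, take two points $a<b$ in the support of the error distribution. For every $\delta>0$, with positive probability four errors lie within $\delta$ of $a$ and the fifth lies within $\delta$ of $b$. For small $\delta$ this forces $g_1,g_2,g_3\le2\delta$ and $g_4\ge b-a-2\delta$, and thus $E$. Consequently
\[
 P(w_9>0)\ge\frac{3+P(E)}{120}>\frac1{40}.
\]
Applying this to the errors $-\varepsilon_i$ gives $P(w_{47}<0)>1/40$, and so $C<95\%$.\qed

%___________________
\end{document}
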